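# A short proof of the corrected limit theorem for the directed sparse β model with known supports

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Derive consistency and asymptotic normality of the maximum likelihood estimator with known supports from one inequality for its coordinate errors.
- Treat all sparsity regimes together, allowing every support size in the theorem of Xu and Feng.
- Show that their statement needs two corrections, on the degrees of the support nodes and on the distance to the boundary.

**Abstract:** The main theorem of Xu and Feng on the directed sparse β model (DSβM) states that, for known and sufficiently small supports, the maximum likelihood estimator is uniformly consistent and asymptotically normal. We give a short, self-contained proof that uses one application of the mean value theorem, Bernstein's inequality and the central limit theorem for binomial variables. The printed statement is false in two respects, and we prove it with the corresponding corrections. First, the assertions on a family of local parameters require the expected degrees of its nodes to grow like a positive power of the network size. We give a counterexample for every choice of exponents violating this requirement. Second, a coordinate is asymptotically normal only if its true value lies a diverging number of standard errors from the boundary. No other hypothesis is added, and the assertions on the global parameter hold for all the original exponents.

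**Keywords:** directed network; sparse β model; maximum likelihood; uniform consistency; asymptotic normality

**2020 Mathematics Subject Classification:** 05C80; 62F12; 62F30

## 1 Introduction

Observed networks usually have few edges and very unequal degrees. The $p_1$ model [1] and the β model [2] describe unequal degrees by attaching parameters to the nodes. The number of parameters then grows with the network, so classical likelihood theory does not apply directly.

For relatively dense undirected networks, Ref. [2] proved uniform consistency of the maximum likelihood estimator (MLE), and Ref. [3] proved asymptotic normality by approximating the inverse information matrix. Ref. [4] treated directed networks. To reach sparse networks, Ref. [5] introduced the sparse β model, in which only a small set of nodes, the support, carries individual parameters. Ref. [6] extended it to directed networks under the name DSβM. Other approaches to sparse networks use an $l_1$ penalty [7] or cycle counts [8].

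This paper concerns Theorem 1 of Ref. [6], the limit theorem for the MLE with known supports. Its closest predecessor is Theorem 1 of Ref. [5]. That proof first obtains consistency from the uniform convergence of concentrated likelihoods, and then obtains normality from iterated stochastic expansions. The proof in Ref. [6] is in an online supplement that we could not consult, so our comparison of methods is with Ref. [5].

Our proof needs no concentrated likelihood, second-order expansion or matrix inversion, and it does not split into sparsity regimes. Each edge variance is known up to a factor $n^{o(1)}$ on the *whole* parameter space. Hence the score can be linearized exactly before consistency is known. This gives one inequality for the errors. Inserting the trivial bound into it proves consistency, and summing it gives the bound needed for normality.

The individual tools are standard. The parameter scaling and the use of Bernstein's inequality follow Ref. [5], and the dominant role of the diagonal of the information matrix goes back, for β models, to Refs. [3, 4]. Ref. [9] combines an exact linearization with the optimality condition on a box to bound the Euclidean error in a hypergraph model. Our contribution is the weighted coordinatewise argument, which yields both parts of the theorem.

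The theorem of Ref. [6] cannot be proved exactly as printed. Its exponents allow support nodes with bounded or vanishing expected degree, and its interiority assumption allows the true value to approach the boundary arbitrarily fast. We show that the conclusion can fail in each situation, and prove everything else that it asserts. Analogues of both missing conditions appear in Ref. [5].

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. All proofs are in the supporting information that follows Section 4.

## 2 Directed sparse β models

Let $V=\{1,\dots,n\}$ and $f(x)=e^x/(1+e^x)$. In the DSβM, the entries $A_{ij}$, $(i,j)\in V\times V$, of the adjacency matrix are independent Bernoulli variables with

$$
\mathbb P(A_{ij}=1)=f(\mu+\alpha_i+\beta_j).
$$

Self-loops are allowed. The parameters $\alpha_i$ and $\beta_j$ vanish outside known sets $S_\alpha$ and $S_\beta$, of sizes $s_1$ and $s_2$. As in Ref. [6], write

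$$
\mu=-\gamma\log n+\mu^*,\qquad \alpha_i=\alpha\log n+\alpha_i^*\ \ (i\in S_\alpha),\qquad \beta_j=\beta\log n+\beta_j^*\ \ (j\in S_\beta),
$$

where the fixed exponents satisfy

$$
\gamma\in[0,2),\qquad \alpha,\beta\in[0,1),\qquad 0\le\gamma-\alpha-\beta<1. \tag{1}
$$

The vector $\theta=(\mu^*,\boldsymbol\alpha_S^*,\boldsymbol\beta_S^*)$ ranges over the box

$$
\Theta=[-C_1,C_1]\times[0,C_2]^{s_1}\times[0,C_3]^{s_2},\qquad C:=\max\{C_1,C_2,C_3\}=o(\log n). \tag{2}
$$

The true value $\theta_0\in\Theta$ may depend on $n$, and a subscript $0$ marks true parameters. The MLE $\hat\theta$ minimizes over $\Theta$ the negative log-likelihood

$$
l(\theta)=\sum_{i,j}\Big[\log\big(1+e^{\mu+\alpha_i+\beta_j}\big)-A_{ij}(\mu+\alpha_i+\beta_j)\Big].
$$

We index the coordinates of $\theta$ by the disjoint union $\{0\}\sqcup S_\alpha\sqcup S_\beta$, and call $k\ne0$ *local*. Coordinate $k$ acts on a set $E_k$ of cells of the adjacency matrix. It has an effective sample size $N_k$ and a typical true log-odds $t_k$, as follows.

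| $k$ | $\theta_k$ | $E_k$ | $N_k$ | $t_k$ |
|---|---|---|---|---|
| $0$ | $\mu^*$ | $V\times V$ | $n^{2-\gamma}$ | $\mu_0$ |
| $i\in S_\alpha$ | $\alpha_i^*$ | $\{i\}\times V$ | $n^{1-(\gamma-\alpha)}$ | $\mu_0+\alpha_{0i}$ |
| $j\in S_\beta$ | $\beta_j^*$ | $V\times\{j\}$ | $n^{1-(\gamma-\beta)}$ | $\mu_0+\beta_{0j}$ |

Put $v_k=|E_k|f'(t_k)$. Let $\delta_k$ be the distance from $\theta_{0k}$ to the nearer endpoint of its interval in (2).

## 3 Parameter estimation in DSβM

We write $x_n=\overline o(y_n)$ if $x_n=O(n^{-c}y_n)$ for some constant $c>0$. The symbol $\overline o_p$ is defined in the same way from $O_p$.

### 3.1 MLE with known supports

**Theorem 1.** Assume (1) and (2).

(i) If $s_1=\overline o(n^{1-\alpha})$ and $s_2=\overline o(n^{1-\beta})$, then $\hat\mu^*=\mu_0^*+\overline o_p(1)$, and

$$
\max_{i\in S_\alpha}|\hat\alpha_i^*-\alpha_{0i}^*|=\overline o_p(1)\ \text{ if }\gamma-\alpha<1,\qquad
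\max_{j\in S_\beta}|\hat\beta_j^*-\beta_{0j}^*|=\overline o_p(1)\ \text{ if }\gamma-\beta<1.
$$

(ii) Suppose that $s_1=\overline o(n^{(1-\alpha)/2})$ and $s_2=\overline o(n^{(1-\beta)/2})$. Fix $A\subset S_\alpha$ and $B\subset S_\beta$, with $A$ empty if $\gamma-\alpha\ge1$ and $B$ empty if $\gamma-\beta\ge1$. Let $F=\{0\}\sqcup A\sqcup B$. Then

$$
\big(\sqrt{v_k}\,(\hat\theta_k-\theta_{0k})\big)_{k\in F}\xrightarrow{d}N(0,\boldsymbol I_{1+|A|+|B|})
$$

if and only if

$$
\sqrt{v_k}\,\delta_k\to\infty\quad\text{for every }k\in F. \tag{3}
$$

Condition (3) holds whenever the true values of the coordinates in $F$ stay a fixed distance from the boundary. The other coordinates may even lie on the boundary.

The four cases of Ref. [6] come from evaluating $v_k$. Define $\lambda_c(x)=e^{-x}$ for $c>0$, and $\lambda_0(x)=2+e^{-x}+e^x$.

**Corollary 1.** Under the assumptions of Theorem 1(ii) and condition (3),

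$$
\begin{pmatrix}
n^{1-\frac\gamma2}\,\lambda_\gamma(\mu_0^*)^{-\frac12}(\hat\mu^*-\mu_0^*)\\
n^{\frac12-\frac12(\gamma-\alpha)}\boldsymbol\Lambda_A^{-\frac12}(\hat{\boldsymbol\alpha}_A^*-\boldsymbol\alpha_{0A}^*)\\
n^{\frac12-\frac12(\gamma-\beta)}\boldsymbol\Lambda_B^{-\frac12}(\hat{\boldsymbol\beta}_B^*-\boldsymbol\beta_{0B}^*)
\end{pmatrix}\xrightarrow{d}N(0,\boldsymbol I_{1+|A|+|B|}),
$$

where $\boldsymbol\Lambda_A=\operatorname{diag}\{\lambda_{\gamma-\alpha}(\mu_0^*+\alpha_{0i}^*):i\in A\}$ and $\boldsymbol\Lambda_B=\operatorname{diag}\{\lambda_{\gamma-\beta}(\mu_0^*+\beta_{0j}^*):j\in B\}$.

In case (a) of Ref. [6], the numbers $\gamma$, $\gamma-\alpha$ and $\gamma-\beta$ are all positive. In case (b) only $\gamma-\alpha$ vanishes, in case (c) only $\gamma-\beta$ vanishes, and in case (d) all three vanish. Corollary 1 therefore gives exactly the four stated normalizations. It also covers unlisted cases such as $\alpha=0<\beta<\gamma<1$.

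### 3.2 Necessity of the two corrections

The conditions $\gamma-\alpha<1$ and $\gamma-\beta<1$ are absent from Ref. [6]. They are automatic in cases (b)–(d), but not in case (a). For example, $(\gamma,\alpha,\beta)=(7/4,1/2,1/2)$ satisfies (1) and violates both.

**Proposition 1.** Let $(\gamma,\alpha,\beta)$ be any triple satisfying (1) with $\gamma-\alpha\ge1$. Take $S_\alpha=S_\beta=\{1\}$, $C_1=C_2=C_3=2$, $\mu_0^*=0$ and $\alpha_{01}^*=\beta_{01}^*=1$. Then $\hat\alpha_1^*$ is not consistent, and its error, normalized as in Corollary 1, does not converge to $N(0,1)$. The symmetric statement holds if $\gamma-\beta\ge1$.

This example meets every hypothesis in Ref. [6]. Thus each assertion that Theorem 1 omits for a given triple of exponents is false for that triple.

Likewise, (3) cannot be replaced by interiority for each $n$. In the same box, take $\gamma=\alpha=\beta=0$, $\mu_0^*=0$, $\alpha_{01}^*=1/n$ and $\beta_{01}^*=1$. This point is interior, but the normalized error of $\hat\alpha_1^*$ is never below $-n^{-1/2}$.

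## 4 Conclusions

We have proved the known-support theorem for the DSβM with its original support sizes, parameter space and normalizations, subject to two corrections that cannot be dropped. The proof also explains the two conditions on the supports. Put

$$
q_k=N_k/N_0,
$$

which is roughly the share of the information carried by coordinate $k$. The hypothesis for consistency says that $\sum_{k\neq0}q_k=\overline o(1)$, and the hypothesis for normality says that $\sum_{k\ne0}\sqrt{q_k}=\overline o(1)$. Estimation with unknown supports is not considered here.

## Supporting information

We use two classical facts.

- **Bernstein's inequality** [10, Chapter 2]. If $G$ is a sum of independent centered variables bounded by $1$ in absolute value and $\operatorname{Var}G=\sigma^2$, then $\mathbb P(|G|\ge x)\le2\exp\{-x^2/(2\sigma^2+2x/3)\}$ for $x>0$.
- **The binomial central limit theorem.** A standardized binomial variable converges in distribution to $N(0,1)$ whenever its variance tends to infinity.

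Write $x\lesssim y$ if $x\le L_ny$ for all large $n$, where $L_n=n^{o(1)}$ is deterministic and independent of all indices. Write $x\approx y$ if $x\lesssim y$ and $y\lesssim x$.

### S1 Proof of Theorem 1

Let $p_{ij}$ and $\hat p_{ij}$ be the true and fitted edge probabilities, and set

$$
\Delta_k=\hat\theta_k-\theta_{0k},\qquad G_k=\sum_{(i,j)\in E_k}(A_{ij}-p_{ij}),\qquad \rho=\sum_{k\ne0}q_k=s_1n^{\alpha-1}+s_2n^{\beta-1}.
$$

In both parts of the theorem $\rho=\overline o(1)$. Also $q_k\le q_0=1$ and $|\Delta_k|\le2C\lesssim1$.

**Step 1. Exact linearization.** By the mean value theorem,

$$
\hat p_{ij}-p_{ij}=w_{ij}\sum_{h:\,(i,j)\in E_h}\Delta_h,
$$

where $w_{ij}$ is the value of $f'$ at a point between the true and fitted log-odds of the cell. With $W_{kh}=\sum_{(i,j)\in E_k\cap E_h}w_{ij}$, this gives

$$
\partial_kl(\hat\theta)=\sum_{(i,j)\in E_k}(\hat p_{ij}-A_{ij})=W_{kk}(\Delta_k+r_k)-G_k,\qquad r_k:=\sum_{h\ne k}\frac{W_{kh}}{W_{kk}}\Delta_h. \tag{4}
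$$

To estimate the weights, note that $|(\log f')'|=|1-2f|\le1$, the self-concordance property of the logistic loss [11]. Hence

$$
e^{-|x-y|}\le f'(x)/f'(y)\le e^{|x-y|}. \tag{5}
$$

Let $a_i=n^\alpha$ on $S_\alpha$ and $b_j=n^\beta$ on $S_\beta$, with $a_i=1$ and $b_j=1$ off the respective supports. Put $m_{ij}=n^{-\gamma}a_ib_j$, which is at most $1$ by (1). Throughout $\Theta$, the log-odds of cell $(i,j)$ is within $3C=o(\log n)$ of $\log m_{ij}$. Since $f'(\log m)=m/(1+m)^2\in[m/4,m]$ for $0<m\le1$, inequality (5) gives

$$
w_{ij}\approx\operatorname{Var}A_{ij}\approx m_{ij},\qquad v_k\approx N_k.
$$

Both $\sum_ia_i$ and $\sum_jb_j$ lie in $[n,(1+\rho)n]$. Summing over cells, we obtain

$$
W_{kk}\approx\operatorname{Var}G_k\approx N_k,\qquad W_{kh}\lesssim N_kq_h\quad(h\ne k). \tag{6}
$$

For the second bound, if $k$ or $h$ is $0$, use $W_{0h}=W_{hh}$ or $W_{k0}=W_{kk}$. Distinct rows are disjoint, as are distinct columns. A row and a column meet in one cell, where $m_{ij}=n^{\alpha+\beta-\gamma}=N_kq_h$.

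With $R=\sum_{h\ne0}q_h|\Delta_h|$, it follows from (6) that

$$
|r_0|\lesssim R,\qquad |r_k|\lesssim|\Delta_0|+R\quad(k\ne0). \tag{7}
$$

**Step 2. The error inequality.** Moving the $k$th coordinate of $\hat\theta$ toward its true value stays in $\Theta$, and so cannot decrease $l$. Thus $\Delta_k\,\partial_kl(\hat\theta)\le0$, and (4) yields

$$
|\Delta_k|\le\big|G_k/W_{kk}-r_k\big|. \tag{8}
$$

Let $\Omega_n$ be the event that $|G_k|\le3(\sqrt{\operatorname{Var}G_k}+1)\log n$ for all $k$. For $n\ge3$, Bernstein's inequality bounds each failure probability by $2n^{-2}$. There are at most $2n+1$ coordinates, so $\mathbb P(\Omega_n)\to1$. From now on, bounds on random quantities are understood on $\Omega_n$.

We have $|\Delta_k|\lesssim N_k^{-1/2}+|r_k|$ for every $k$. This follows from (6) and (8) if $N_k\ge1$, and from $|\Delta_k|\lesssim1$ otherwise. By (7), we first get $|\Delta_0|\lesssim N_0^{-1/2}+R$. Substituting this in (7) and using $N_k\le N_0$ gives the key inequality

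$$
|\Delta_k|\lesssim N_k^{-1/2}+R\qquad\text{for all }k. \tag{9}
$$

**Step 3. Consistency.** Trivially $R\le2C\rho=\overline o(1)$. By (9), $\Delta_k=\overline o(1)$ uniformly over the coordinates for which $N_k$ is a positive power of $n$. This proves (i).

**Step 4. Asymptotic normality.** Now assume the hypotheses of (ii), so that

$$
\sum_{k\ne0}\sqrt{q_k}=s_1n^{(\alpha-1)/2}+s_2n^{(\beta-1)/2}=\overline o(1).
$$

Multiply (9) by $q_k$ and sum over $k\ne0$:

$$
R\lesssim N_0^{-1/2}\sum_{k\ne0}\sqrt{q_k}+\rho R.
$$

Since $\rho=\overline o(1)$, the last term is absorbed on the left. Thus $R=\overline o(N_0^{-1/2})$, and $|\Delta_0|\lesssim N_0^{-1/2}$ by (9). From (7) we get $\sqrt{v_0}\,r_0=\overline o(1)$, and $\sqrt{v_k}\,|r_k|\lesssim\sqrt{q_k}=\overline o(1)$ for $k\ne0$.

For $k\in F$, let $E_k^\circ=E_k\setminus\bigcup_{h\ne0,k}E_h$. These sets are pairwise disjoint, and $|E_k^\circ|/|E_k|\to1$ because $s_1,s_2=o(n)$. By (6), the deleted cells have total weight at most

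$$
\sum_{h\ne0,k}W_{kh}\lesssim\rho N_k=\overline o(v_k).
$$

They therefore contribute $o(v_k)$ to both $W_{kk}$ and $\operatorname{Var}G_k$.

On $E_k^\circ$ the true log-odds is the constant $t_k$. The fitted log-odds differs from it by at most $|\Delta_0|+|\Delta_k|$, which tends to $0$ by Step 3. So (5) gives $W_{kk}/v_k\to1$.

The sums of $A_{ij}$ over the sets $E_k^\circ$ are independent binomial variables with variances $(1+o(1))v_k\to\infty$. By Chebyshev's inequality, the deleted cells contribute $o_p(\sqrt{v_k})$ to $G_k$. The binomial central limit theorem and Slutsky's lemma now show that

$$
Z_k:=\sqrt{v_k}\,(G_k/W_{kk}-r_k)\quad\text{satisfy}\quad (Z_k)_{k\in F}\xrightarrow{d}N(0,\boldsymbol I_{|F|}).
$$

Under (3), with probability tending to one, $|Z_k|<\sqrt{v_k}\,\delta_k$ for all $k\in F$. Then $|\Delta_k|<\delta_k$ by (8), so $\hat\theta_k$ is interior to its interval and $\partial_kl(\hat\theta)=0$. By (4), $\sqrt{v_k}\,\Delta_k=Z_k$, which proves the normal limit.

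Conversely, if (3) fails for some $k\in F$, then along a subsequence $\sqrt{v_k}\,\Delta_k$ is bounded on one side by a constant. This excludes a standard normal limit. ∎

**Remark 1.** The proof uses only that $\Theta$ is a product of closed intervals in $[-C,C]$ containing $\theta_0$. It therefore applies to the cube with sides $[-C-1,C+1]$, for which every $\delta_k\ge1$. If $\gamma-\alpha<1$ and $\gamma-\beta<1$, part (i) shows that the minimizer over this cube is interior with probability tending to one. By convexity, it is then the unrestricted MLE. So, for these exponents and under the respective conditions on $s_1,s_2$, consistency and normality also hold for the unrestricted MLE, without condition (3).

### S2 Proof of Corollary 1

We have $1/f'(t)=2+e^{-t}+e^t=e^{-t}(1+e^t)^2$. Write $t_k=-c\log n+x$, where $c$ is $\gamma$, $\gamma-\alpha$ or $\gamma-\beta$ according to the type of $k$, and $x=o(\log n)$. Then $N_k=|E_k|n^{-c}$. If $c=0$, then $v_k=N_k/\lambda_0(x)$. If $c>0$, then $e^{t_k}\to0$, so $v_k=(1+o(1))N_k/\lambda_c(x)$. The result follows from Theorem 1(ii) and Slutsky's lemma. ∎

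### S3 Proof of Proposition 1

The edge odds in row $1$ sum to

$$
e\,n^{\alpha-\gamma}(n-1+e\,n^\beta)\le(e+e^2)\,n^{1-(\gamma-\alpha)}<11.
$$

Since $(1+x)^{-1}\ge e^{-x}$ for $x\ge0$, row $1$ is empty with probability at least $e^{-11}$ for every $n$. On that event $\partial l/\partial\alpha_1^*>0$ everywhere, so $\hat\alpha_1^*=0$, whereas $\alpha_{01}^*=1$. (The unrestricted MLE does not exist on this event.) Hence $\hat\alpha_1^*$ is not consistent.

The normalized error is $n^{(1-\gamma+\alpha)/2}e^{1/2}(\hat\alpha_1^*-1)$. Its absolute value never exceeds $e^{1/2}$, so it cannot converge to $N(0,1)$. Transposing the adjacency matrix gives the case $\gamma-\beta\ge1$. ∎
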